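\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\labelenumi}{(\roman{enumi})}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\begin{document}

\title[Mixing Criteria for INAR Models]{On Mixing Criteria for INAR Models with General Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider subcritical INAR($p$) processes whose innovations have a finite logarithmic moment and are otherwise arbitrary. In the stationary case, $\rho$-mixing is characterized by a condition on the marginal distribution of the state vector, and its exact exponential rate is found. From a fixed initial state, $\rho$-mixing and interlaced $\rho$-mixing are equivalent, and are characterized by a similar condition on the innovations. In the stationary case these two properties are not equivalent, even for $p=1$.
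\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

An INAR process (integer-valued autoregressive process) describes a sequence of counts. Earlier counts are randomly thinned, and an independent number of new individuals, the innovation, is added; see \cite{McK}, \cite{DL}. Absolute regularity with exponential rate was proved for compound Poisson INAR(1) models in \cite{SW}. Geometric ergodicity of subcritical multitype branching processes with immigration is studied under moment conditions in \cite{Sz}. Results of that kind do not give $\rho$-mixing. For nonreversible Markov chains, geometric ergodicity implies neither an $L^2$ spectral gap \cite{KM} nor the central limit theorem for all square-integrable functions \cite{B83}, \cite{Ha}.

Bradley \cite{B15} proved that stationary INAR(1) processes with Poisson innovations are $\rho^*$-mixing (interlaced $\rho$-mixing), and hence $\rho$-mixing. His proof splits the process into independent individuals, and the Poisson law is what permits this. He left open what happens for other innovations and other INAR models, and how the two conditions are related there. For general Markov chains they are known to differ \cite{B01}, \cite{B14}.

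This paper takes up those questions. We determine exactly which stationary INAR($p$) processes are $\rho$-mixing, and at what exponential rate. We show that the two conditions are equivalent for a process started from a fixed state, and we characterize them in that case too. For stationary INAR(1) processes the equivalence turns out to be false. The criteria require no regularity of the innovation law, and they hold for multitype branching processes with immigration, under the assumptions on the offspring stated below.

We begin with the definitions. Let $\N$ and $\Nb$ be the sets of positive and nonnegative integers. For $\sigma$-fields $\cA$ and $\cB$, the maximal correlation $\rho(\cA,\cB)$ is the supremum of the correlations between $f\in L^2(\cA)$ and $g\in L^2(\cB)$; it is $0$ if either $\sigma$-field is trivial. For a random sequence $X=(X_k)$ indexed by $\Z$ or $\Nb$, put
\begin{align*}
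\rho(X,n)&:=\sup_j\rho\bigl(\sigma(X_k,k\le j),\sigma(X_k,k\ge j+n)\bigr),\\
\rho^*(X,n)&:=\sup_{S,T}\rho\bigl(\sigma(X_k,k\in S),\sigma(X_k,k\in T)\bigr),
\end{align*}
where $S$ and $T$ run over nonempty index sets at distance at least $n$ from each other. The sequence is $\rho$-mixing if $\rho(X,n)\to0$, and $\rho^*$-mixing if $\rho^*(X,n)\to0$. For a Markov chain, stationary or not, either convergence is necessarily exponentially fast \cite[Theorem 3.3]{B05}.

Elements of $\R^d$ are row vectors, $|\cdot|$ is the $\ell^1$ norm, and $e_1,\dots,e_d$ is the standard basis.

\begin{definition}\label{dfchain}
Let $\xi^{(1)},\dots,\xi^{(d)}$ (the offspring vectors) and $V$ (the innovation) be random elements of $\Nb^d$ with these properties:
\begin{enumerate}
\item $E|\xi^{(i)}|^2<\infty$ for each $i$. The matrix $M$ with rows $E\xi^{(i)}$ is primitive (some power has only positive entries), and its spectral radius $a$ is less than~$1$.
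\item $P(V\ne0)>0$ and $E\log(1+|V|)<\infty$.
\end{enumerate}
The corresponding \emph{branching chain} is the Markov chain $X_k=U_k+V_k$ on $\Nb^d$ that evolves as follows. Given the past, with $X_{k-1}=x$, the vector $U_k$ is a sum of independent vectors, $x_i$ of which have the law of $\xi^{(i)}$. The vector $V_k$ has the law of $V$ and is independent of the past and $U_k$ jointly. The chain has \emph{bounded offspring} if every $\xi^{(i)}$ is bounded.
\end{definition}

A branching chain has a unique stationary law $\pi$ (see Section \ref{sc2}). We write $P_x$ and $P_\mu$ for the chain $(X_k,k\in\Nb)$ with initial state $x$ or initial law $\mu$, and use the same subscripts on $E$, $\rho$ and $\rho^*$. The symbol $W_n$ denotes a random vector with the law of $X_n$ under $P_0$.

\begin{definition}\label{dfinar}
Suppose $a_1,\dots,a_p\ge0$, $a_p>0$, $\sum a_i<1$, and $\gcd\{i:a_i>0\}=1$. An \emph{INAR($p$) process}, in the sense of \cite{DL}, is given by
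\[
Y_k=a_1\circ Y_{k-1}+\dots+a_p\circ Y_{k-p}+V_k .
\]
Here $a_i\circ y$ is binomial $(y,a_i)$, all thinnings are performed independently, and the $V_k$ are independent copies of an $\Nb$-valued variable $V$ satisfying (ii) above.
\end{definition}

The vectors $X_k:=(Y_k,\dots,Y_{k-p+1})$ form a branching chain with bounded offspring. Its innovation is $Ve_1$, and $\xi^{(i)}=(a_i\circ1)e_1+e_{i+1}$, where $e_{p+1}:=0$. Passing from $Y$ to $X$ shifts the gap $n$ in the mixing coefficients by at most $p-1$, so we work with $X$ throughout. For $p=1$ one has $M=a=a_1$. (If the greatest common divisor exceeds $1$, the process consists of independent interleaved copies of a process of lower order.)

\begin{definition}\label{dfQ}
For $y\in\R^d$ and $r>0$, let $B(y,r):=\{z\in\R^d:|z-y|\le r|y|^{1/2}\}$. For random vectors $G$ and $H$, put
\[
Q_r(G,H):=\limsup_{|y|\to\infty}\frac{P(G\in B(y,1))}{P(H\in B(y,r))},\qquad Q:=Q_2,
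\]
with $0/0:=0$. Only the two marginal laws are involved.
\end{definition}

A large population $x$ typically moves in $n$ steps to a point near $xM^n$, and $B(y,r)$ has the size of the fluctuations. Roughly, our criteria ask that this typical decay should not be the usual way of arriving near a large point~$y$.

\begin{theorem}\label{thA}
Let $X$ be a stationary branching chain, and put $q_n:=Q(X_0M^n,X_0)$.

(A) The limit $q:=\lim_n q_n^{1/n}\in[0,1]$ exists, and
\[
\lim_{n\to\infty}\rho(X,n)^{1/n}=\max\{a,q^{1/2}\}.
\]

(B) The following statements are equivalent:
\begin{enumerate}
\item $X$ is $\rho$-mixing.
\item $\liminf_n q_n=0$.
\item For every real $f\in L^2(\pi)$ with mean $0$, the sums $n^{-1/2}\sum_{k=1}^nf(X_k)$ converge in distribution to a centered (possibly degenerate) normal law.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thB}
Consider a branching chain with bounded offspring.

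(A) The following statements are equivalent:
\begin{enumerate}
\item For some $x\in\Nb^d$, the chain is $\rho$-mixing under $P_x$.
\item $\sup_x\rho^*_x(X,n)\to0$ exponentially fast.
\item $\liminf_n\, n\,Q(VM^n,W_{n+1})=0$.
\item For some $n\ge2$, $\rho_0(\sigma(X_1),\sigma(X_n))^2<1/n$.
\end{enumerate}

(B) If these statements hold, then the stationary chain is $\rho^*$-mixing. In the other direction, if the stationary chain is $\rho^*$-mixing, then $Q(VM^n,W_{3n})\to0$ exponentially fast.
\end{theorem}

For a nondegenerate random walk with finite variance, the left side of the inequality in (iv) equals $1/n$ \cite{DKS}. So it is enough that the chain forget its first step better than a random walk does, at a single time $n$.

For $\rho^*$-mixing of the \emph{stationary} chain, part (B) falls short of a characterization. Exponential decay of $Q(VM^n,W_{n+1})$ is sufficient, exponential decay of $Q(VM^n,W_{3n})$ is necessary, and we do not claim that these two conditions coincide.

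The next two theorems show what the criteria mean for INAR processes.

\begin{theorem}\label{thC}
Fix $a\in(0,1)$, and let $X$ be the stationary INAR(1) process with parameter $a$ and innovation $V$.

(A) If $Ee^{bV^2}<\infty$ for some $b>0$, then $X$ is $\rho$-mixing and $\rho(X,n)^{1/n}\to a$.

(B) If $\psi:\Nb\to[0,\infty)$ and $\psi(v)/v^2\to0$, then there is an innovation with $EV<\infty$ and $Ee^{\psi(V)}<\infty$ for which $X$ is not $\rho$-mixing.

(C) Suppose $V$ takes the values $k!$, $k\in\N$, with probabilities proportional to $\exp(-(k!)^2)$. Then $X$ is $\rho$-mixing, but $\rho^*(X,n)=1$ for every $n\in\N$.
\end{theorem}

\begin{theorem}\label{thD}
Consider an INAR($p$) process as in Definition \ref{dfinar}.

(A) Suppose that for some $K>1$ and all sufficiently large $t$,
\begin{equation}\label{eqtail}
P(V>Kt)\le P\bigl(|V-t|\le t^{1/2}\bigr)^2 .
\end{equation}
Then the process is $\rho^*$-mixing, in the stationary case and from every initial state.

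(B) If $p\ge2$ and the stationary process is $\rho$-mixing, then $V$ has finite moments of all orders.
\end{theorem}

Condition (\ref{eqtail}) holds if $V$ is bounded. It also holds if, for large $k$, $-\log P(V=k)$ lies between two positive multiples of $k\log k$, or of $k^\beta$ for some $\beta>0$. Thus part (A) covers Poisson, binomial, geometric, negative binomial and discrete Weibull innovations, and their zero-inflated versions, for every order $p$. Part (B) shows that an INAR(2) process with $a_1,a_2>0$ and a power-law innovation is never $\rho$-mixing, however large the exponent. The restriction $p\ge2$ is needed; see the end of Section~\ref{sc7}.

Sections \ref{sc2} and \ref{sc3} contain the tools, and Sections \ref{sc4}--\ref{sc7} prove the four theorems in turn. Several ideas come from earlier work. The application of the Cs\'aki--Fischer lemma to independent lines of descent is from \cite{B15}. Essential spectral radii of Markov operators were studied through tail norms in \cite{Wu}, and were bounded through ratios of stationary probabilities, for chains with bounded jumps, in \cite{HL}. The comparison of two starting points in Lemma \ref{lmupper} is modelled on the Harnack inequality of \cite{Wa}. Property (iii) of Theorem \ref{thA}(B) is studied for chains with a normal transition operator in \cite{CL}; here it is handled with the regeneration criterion of \cite{BLL}.

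\section{Preliminaries}\label{sc2}

The first lemma is from \cite{CF}; see \cite{Wi} for a proof.

\begin{lemma}\label{lmCF}
If the $\sigma$-fields $\cA_i\vee\cB_i$, $1\le i\le I$, are independent, then
\[
\rho\Bigl(\bigvee_i\cA_i,\bigvee_i\cB_i\Bigr)=\max_i\rho(\cA_i,\cB_i).
\]
\end{lemma}

The next lemma reduces interlaced index sets to pairs of times.

\begin{lemma}\label{lminter}
For a time-homogeneous Markov chain on a countable set, put
\[
\bar\rho(n):=\sup_x\,\sup_{j\ge1}\rho_x(\sigma(X_j),\sigma(X_{j+n})).
\]
Then $\rho_x^*(X,n)\le2\bar\rho(n)$ for every $x$. If under some $P_x$ the law of $X_k$ converges in total variation to a stationary law, the same bound holds for that stationary chain.
\end{lemma}

\begin{proof}
Work under $P_x$, and let $\cF_j:=\sigma(X_0,\dots,X_j)$. It suffices to consider finite sets $S,T\subset\N$ at distance at least $n$, and bounded centered functions $f$ of $(X_s,s\in S)$ and $g$ of $(X_t,t\in T)$.

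For $t\in T$, let $t'$ be the largest element of $T\cup\{0\}$ below $t$, and put
\[
g_t:=E(g\mid\cF_t)-E(g\mid\cF_{t'}).
\]
Define $f_s$, $s\in S$, in the same way from $S$. Then $f=\sum f_s$ and $g=\sum g_t$ are orthogonal decompositions. By the Markov property, $g_t$ is a function of $(X_u,\,u\in T,\,u\le t)$. Given $\cF_{t'}$, it is therefore a centered function of $X_t$ alone, and the chain starts afresh from $X_{t'}$. Hence
\[
\|E(g_t\mid\cF_{t-n})\|_2\le\bar\rho(n)\|g_t\|_2\qquad\text{if }t-n>t'.
\]
If $s\le t'$, then $Ef_sg_t=0$. Let $f^{(t)}$ be the sum of the $f_s$ with $t'<s<t$. It is $\cF_{t-n}$-measurable, and it vanishes unless $t-n>t'$. Different $t$ use disjoint sets of indices $s$. Consequently
\[
\Bigl|\sum_{s<t}Ef_sg_t\Bigr|=\Bigl|\sum_tEf^{(t)}g_t\Bigr|
\le\bar\rho(n)\sum_t\|f^{(t)}\|_2\|g_t\|_2\le\bar\rho(n)\|f\|_2\|g\|_2 .
\]
The terms with $t<s$ are treated symmetrically. This gives the first assertion.

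For the second, translate $S$ and $T$ far to the right. The joint law of the variables involved converges in total variation to the stationary one, so the covariance inequality for bounded functions passes to the limit.
\end{proof}

We shall also use the following consequence of the identity $E(g\mid A)-Eg=\Cov(g,1_A)/P(A)$:
\begin{equation}\label{eqcond}
|E(g\mid A)-Eg|^2\le2P(A^c)\Var g\qquad\text{if }P(A^c)\le1/2 .
\end{equation}

From now on a branching chain is fixed, with transition operator $\Pi$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the offspring laws and on any displayed arguments; in particular, they do not depend on $n$. Let $Z_n^x$ be the population descended after $n$ steps from $x\in\Nb^d$, with no innovations. Under $P_x$, $X_n$ is the sum of independent copies of $Z_n^x$ and $W_n$. For $x\ne0$ and a given $n$, put
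\[
G_x:=(X_n-xM^n)/|xM^n|^{1/2}.
\]
Let $n_0\in\N$ be minimal such that $M^{n_0}$ has only positive entries.

\begin{lemma}\label{lmbr}
(A) For $x\in\Nb^d$ and $n\in\Nb$,
\[
ca^n|x|\le|xM^n|\le Ca^n|x|\qquad\text{and}\qquad P(Z_n^x\ne0)\le Ca^n|x| .
\]
There is $c_0>0$ such that for $n\ge n_0$ every coordinate of $xM^n$ is at least $c_0|xM^n|$.

(B) $E|Z_n^x-xM^n|^2\le C|xM^n|$.

(C) There is $\kappa>0$, depending only on the offspring laws, such that for all $n\in\N$ and $K>0$,
\[
\limsup_{|x|\to\infty}E_x\bigl[e^{\kappa|G_x|^2};|G_x|\le K\bigr]\le2,\qquad
\limsup_{|x|\to\infty}P_x(|G_x|>K)\le C/K^2 .
\]

(D) Let $0<r<r'$ and $n\in\N$. If $|y|$ is sufficiently large, then
\[
P_x(X_n\in B(y,r'))\ge c(r,r')\qquad\text{whenever }xM^n\in B(y,r).
\]
\end{lemma}

\begin{proof}
By the Perron--Frobenius theorem there is a linear form $\ell$ with positive coefficients such that
\begin{equation}\label{eqell}
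\ell(xM)=a\,\ell(x).
\end{equation}
This gives the bounds on $|xM^n|=E|Z_n^x|$, and hence the bound on $P(Z_n^x\ne0)$. For the last claim in (A), write $xM^n=(xM^{n-n_0})M^{n_0}$.

Next, $Z_n^x-xM^n=\sum_{k=1}^n(Z_k^x-Z_{k-1}^xM)M^{n-k}$. The terms are martingale differences, and the $k$th has second moment at most $Ca^k|x|\,a^{2(n-k)}$. Summation gives (B).

Fix $n$. The vector $Z_n^x$ is a sum of $|x|$ independent vectors, each having one of $d$ fixed square-integrable laws. By the central limit theorem and (B), every sequence with $|x|\to\infty$ has a subsequence along which $G_x$ converges in law to a centered Gaussian vector $G$ with $E|G|^2\le C$. Those Gaussian laws form a compact family that does not depend on $n$. On this family, $Ee^{\kappa|G|^2}\le2$ for a small $\kappa$, and $P(|G|<(r'-r)/2)$ is bounded away from $0$. Statements (C) and (D) follow.
\end{proof}

The vector $W_n$ is a sum of independent copies of $Z_0^V,\dots,Z_{n-1}^V$. By Lemma \ref{lmbr}(A),
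\[
\sum_jP(Z_j^V\ne0)\le\sum_jE\min\{1,Ca^j|V|\}<\infty .
\]
So the corresponding infinite sum has almost surely only finitely many nonzero terms. Its law $\pi$ is stationary, and under every $P_x$ the law of $X_n$ converges to $\pi$ in total variation. Each term is nonzero with positive probability, so the support $D$ of $\pi$ is infinite. On $D$ the chain is irreducible, aperiodic and positive recurrent.

\section{Two Estimates for Large Populations}\label{sc3}

For an initial law $\mu$ and $n\in\N$, define
\begin{equation}\label{eqtau}
\tau_n(\mu):=\lim_{R\to\infty}\,\sup\Bigl\{E_\mu\bigl[(\Pi^nf)(X_0)^2;\,|X_0|>R\bigr]:\ E_\mu f(X_n)^2\le1\Bigr\}.
\end{equation}
This number lies in $[0,1]$. In this section it is bounded from both sides by ratios of the kind in Definition~\ref{dfQ}.

\begin{lemma}\label{lmlower}
For every $\mu$ and $n$, one has $\tau_n(\mu)\le\rho_\mu(\sigma(X_0),\sigma(X_n))^2$. Also, for $0<r<r'$,
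\[
\limsup_{|y|\to\infty}\frac{P_\mu(X_0M^n\in B(y,r))}{P_\mu(X_n\in B(y,r'))}\le C(r,r')\,\tau_n(\mu).
\]
\end{lemma}

\begin{proof}
Split $f(X_n)$ into its mean and its centered part. This shows that the square root of the supremum in (\ref{eqtau}) is at most $\rho_\mu(\sigma(X_0),\sigma(X_n))+P_\mu(|X_0|>R)^{1/2}$, which gives the first claim.

For the second, let $f$ be the indicator of $B(y,r')$. For large $|y|$, Lemma \ref{lmbr}(D) gives $\Pi^nf(x)\ge c(r,r')$ whenever $xM^n\in B(y,r)$. These $x$ tend to infinity with $y$, so (\ref{eqtau}) applies.
\end{proof}

The converse is the main estimate of the paper. It costs a fixed number of extra steps, during which thinning makes nearby populations hard to distinguish.

\begin{lemma}\label{lmupper}
There is $m\in\N$, depending only on the offspring laws, such that for every initial law $\mu$, every $n\ge n_0$ and every $r\ge2$,
\[
\tau_{n+m}(\mu)\le C(r)\,Q_r(X_0M^n,X_n),
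\]
where the right side is computed under $P_\mu$.
\end{lemma}

\begin{proof}
Put $\omega_i:=P(Z_m^{e_i}\ne0)>0$. By Lemma \ref{lmbr}(A), we can choose $m$ so that
\begin{equation}\label{eqm}
\omega_i\le\min\{1/2,\ c_0\kappa/2\}\qquad\text{for all }i .
\end{equation}
Fix $\mu$, $n$, $r$ and a number $K\ge1$. In the definition of $\tau_{n+m}(\mu)$ it suffices to take bounded $f\ge0$ with $E_\mu f(X_{n+m})^2\le1$. None of the thresholds for ``large'' below will depend on $f$.

\textbf{Step 1.} \textit{Reduction to thinning.}
Let $N\in\Nb^d$ count, by type, the individuals at time $n$ that have descendants at time $n+m$. Given $X_0$ and $X_n=z$, the coordinates of $N$ are independent and binomial $(z_i,\omega_i)$. Call their joint mass function $b_z$. Given also $N=k$, the vector $X_{n+m}$ is an independent sum of $W_m$ and, for each $i$, of $k_i$ copies of $Z_m^{e_i}$ conditioned to be nonzero. Let $F(k)$ be the mean of $f$ under this law, and put $h(z):=\sum_kb_z(k)F(k)^2$. Then
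\begin{equation}\label{eqh}
\Pi^{n+m}f(x)=E_xF(N)\qquad\text{and}\qquad E_\mu h(X_n)=E_\mu F(N)^2\le1 .
\end{equation}

\textbf{Step 2.} \textit{Comparison of nearby populations.}
Write $u:=xM^n$, and define
\begin{align*}
A_u&:=\bigl\{k\in\Nb^d:|k-(\omega_1u_1,\dots,\omega_du_d)|\le2K|u|^{1/2}\bigr\},\\
h_*(u)&:=\min\bigl\{h(z'):z'\in\Nb^d\cap B(u,r+2)\bigr\}.
\end{align*}
Let $\varphi_i$ be the centered normal density with variance $s_i^2:=\omega_i(1-\omega_i)u_i$. Since $u_i\ge c_0|u|$, the de Moivre--Laplace theorem gives
\[
b_z(k)=(1+o(1))\prod_i\varphi_i(k_i-\omega_iz_i)\qquad\text{as }|x|\to\infty,
\]
uniformly over $k\in A_u$ and lattice points $z\in B(u,K+r+2)$. For real $t,\alpha,\beta$,
\[
\varphi_i(t-\alpha)^2/\varphi_i(t-\beta)=\exp\bigl((\alpha-\beta)^2/s_i^2\bigr)\,\varphi_i(t-2\alpha+\beta),
\]
and the sum of $\varphi_i$ over any translate of $\Z$ is at most $1+o(1)$. Hence for large $|x|$ and all lattice points $z\in B(u,K)$ and $z'\in B(u,r+2)$, by (\ref{eqm}),
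\[
\sum_{k\in A_u}\frac{b_z(k)^2}{b_{z'}(k)}
\le2\exp\Bigl(\sum_i\frac{\omega_i(z_i-z_i')^2}{(1-\omega_i)u_i}\Bigr)
\le2\exp\Bigl(\frac{\kappa|z-z'|^2}{|u|}\Bigr).
\]
Here $|z-z'|^2\le2|z-u|^2+2(r+2)^2|u|$. Apply the Cauchy--Schwarz inequality and minimize over $z'$ to get
\[
\sum_{k\in A_u}b_z(k)F(k)\le C(r)\exp\bigl(\kappa|z-u|^2/|u|\bigr)\,h_*(u)^{1/2}.
\]
Let $\Gamma$ be the event that $X_n\in B(u,K)$ and $N\in A_u$. Averaging over $z$ and using Lemma \ref{lmbr}(C), we obtain $E_x[F(N);\Gamma]\le C(r)h_*(u)^{1/2}$ for large $|x|$.

By Lemma \ref{lmbr}(C) and Chebyshev's inequality for $N$ given $X_n$, we also have $P_x(\Gamma^c)\le C/K^2$ for large $|x|$. Thus $E_x[F(N);\Gamma^c]^2\le CK^{-2}E_xF(N)^2$. With (\ref{eqh}), this gives for large $R$
\begin{equation}\label{eqsplit}
E_\mu\bigl[(\Pi^{n+m}f)(X_0)^2;|X_0|>R\bigr]\le C(r)E_\mu\bigl[h_*(X_0M^n);|X_0|>R\bigr]+CK^{-2}.
\end{equation}

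\textbf{Step 3.} \textit{Averaging over $y$.}
Let $\lambda$ be the measure $|y|^{-d/2}\,dy$ on $\{y\in\R^d:|y|\ge4r^2\}$. A comparison of volumes shows that
\[
\lambda\{y:u\in B(y,1)\}\ge c\ \text{ for large }|u|,\qquad
\lambda\{y:z\in B(y,r)\}\le C(r)\ \text{ for all }z .
\]
Let $h_-(y)$ be the minimum of $h$ on $\Nb^d\cap B(y,r)$, or $0$ if that set is empty. Suppose $u=xM^n$ is large and $u\in B(y,1)$. Then $y$ is large, and $\Nb^d\cap B(y,r)$ is a nonempty subset of $B(u,r+2)$. Hence $h_*(u)\le h_-(y)$.

Take any finite $Q'>Q_r(X_0M^n,X_n)$. Choose $y_0$ such that the ratio defining $Q_r$ is at most $Q'$ for $|y|\ge y_0$. For large $R$, Fubini's theorem and (\ref{eqh}) yield
\begin{align*}
c\,E_\mu\bigl[h_*(X_0M^n);|X_0|>R\bigr]
&\le\int_{|y|\ge y_0}h_-(y)\,P_\mu(X_0M^n\in B(y,1))\,\lambda(dy)\\
&\le Q'\int E_\mu\bigl[h(X_n);X_n\in B(y,r)\bigr]\,\lambda(dy)\le C(r)Q'.
\end{align*}
By (\ref{eqsplit}), $\tau_{n+m}(\mu)\le C(r)Q'+CK^{-2}$. Let $K\to\infty$, and let $Q'$ decrease to $Q_r(X_0M^n,X_n)$.
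\end{proof}

\section{Proof of Theorem \ref{thA}}\label{sc4}

Write $\tau_n:=\tau_n(\pi)$. Let $L_0^2$ be the space of centered functions in complex $L^2(\pi)$. By the Markov property, $\rho(X,n)$ is the norm of $\Pi^n$ on $L_0^2$. Hence $s:=\lim\rho(X,n)^{1/n}$ exists and is the spectral radius of $\Pi$ on $L_0^2$, and $X$ is $\rho$-mixing exactly when $s<1$.

\textbf{Step 1.} \textit{The essential spectral radius.}
Multiplication by $1_{\{|x|\le R\}}$ is a projection of finite rank, and these projections increase to the identity. So $\tau_n^{1/2}$ is the distance from $\Pi^n$ to the compact operators on $L^2(\pi)$. The sequence $\tau_n$ is therefore submultiplicative, and $\lim\tau_n^{1/(2n)}$ is the essential spectral radius of $\Pi$ and of its adjoint. For either operator, a spectral value of larger modulus is an eigenvalue \cite{Nu}.

Lemmas \ref{lmlower} and \ref{lmupper} give $q_n\le C\tau_n$, and $\tau_{n+m}\le Cq_n$ for $n\ge n_0$. Hence $q$ exists, $q=\lim\tau_n^{1/n}$, and $q^{1/2}\le s\le1$. If $\liminf q_n=0$, then some $\tau_n$ is less than $1$, so that $q<1$. Thus
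\begin{equation}\label{eqq}
\liminf_nq_n=0\quad\Longleftrightarrow\quad q<1 .
\end{equation}

\textbf{Step 2.} \textit{Moments.}
Let $\bar F(t):=P(|X_0|>t)$, which is positive for all $t$. By Lemma \ref{lmbr}(A),(B), there is $C_1\ge1$ such that $P_x(|X_n|>t)\ge1/2$ whenever $t$ is large and $|x|>C_1a^{-n}t$. Applying (\ref{eqtau}) to the indicator of $\{|x|>t\}$, we find
\begin{equation}\label{eqratio}
\limsup_{t\to\infty}\bar F(C_1a^{-n}t)/\bar F(t)\le4\tau_n .
\end{equation}
If $\gamma>0$ and $q<a^{2\gamma}$, then $4\tau_n(C_1a^{-n})^{2\gamma}<1$ for some $n$. Summing over a geometric sequence of values of $t$ then shows that
\begin{equation}\label{eqmom}
q<a^{2\gamma}\quad\Longrightarrow\quad E|X_0|^{2\gamma}<\infty .
\end{equation}

\textbf{Step 3.} \textit{Proof of (A).}
Suppose $s>\max\{a,q^{1/2}\}$. Choose $\gamma\in(0,1)$ with $\max\{a,q^{1/2}\}<a^\gamma<s$. By Step 1, the adjoint of $\Pi$ has an eigenfunction $\phi\in L_0^2$ whose eigenvalue $\zeta$ has modulus $s$. The complex measure $\nu(x):=\phi(x)\pi(x)$ has total mass $0$ and satisfies $\nu\Pi=\zeta\nu$. By (\ref{eqmom}) and the Cauchy--Schwarz inequality, $\sum_x|\nu(x)|\,|x|^\gamma<\infty$. The $\ell^1$ distance between $\Pi^n(x,\cdot)$ and $\Pi^n(0,\cdot)$ is at most $2P(Z_n^x\ne0)$. Therefore
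\begin{align*}
s^n\|\nu\|_1&=\Bigl\|\sum_x\nu(x)\bigl(\Pi^n(x,\cdot)-\Pi^n(0,\cdot)\bigr)\Bigr\|_1\\
&\le2\sum_x|\nu(x)|\min\{1,Ca^n|x|\}=O(a^{\gamma n}).
\end{align*}
This contradicts $a^\gamma<s$. Hence $s\le\max\{a,q^{1/2}\}$.

It remains to show that $s\ge a$ when $q^{1/2}<a$. In that case $E|X_0|^2<\infty$ by (\ref{eqmom}). The form $\ell$ of (\ref{eqell}) then belongs to $L^2(\pi)$, and $\Pi\ell=a\ell+E\ell(V)$. It is not constant on the infinite set $D$. So $\ell-E\ell(X_0)$ is an eigenfunction in $L_0^2$ with eigenvalue $a$. This proves (A).

\textbf{Step 4.} \textit{Proof of (B).}
Statements (i) and (ii) are equivalent by (A) and (\ref{eqq}). If (i) holds, then every $f\in L_0^2$ has the form $g-\Pi g$ with $g\in L^2(\pi)$. For such $f$ the central limit theorem is given by \cite{GL}, and (iii) follows.

Now assume (iii). Fix $o\in D$, let $T_o:=\min\{k\ge1:X_k=o\}$, and put $\Sigma(f):=\sum_{k=1}^{T_o}f(X_k)$. The regeneration criterion of \cite{BLL} states that the central limit theorem in (iii) holds for a centered $f\in L^2(\pi)$ if and only if $E_o\Sigma(f)^2<\infty$. The choice $f=1_{\{o\}}-\pi(o)$ gives $E_oT_o^2<\infty$. Hence $\Sigma$ maps all of $L^2(\pi)$ into $L^2(P_o)$. Convergence in $L^2(\pi)$ implies pointwise convergence on $D$, so this map has a closed graph and is bounded.

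Let $J$ be multiplication by $1_{D\setminus\{o\}}$, and $\Pi_o:=J\Pi J$. The mean number of visits to $x$ during an excursion from $o$ is $\pi(x)/\pi(o)$. Thus for nonnegative $f,g\in L^2(\pi)$,
\[
\sum_{n\ge1}\langle f,\Pi_o^ng\rangle_\pi
=\pi(o)\,E_o\sum_{1\le k<l<T_o}f(X_k)g(X_l)\le\|\Sigma\|^2\|f\|_2\|g\|_2 .
\]
By positivity, the same bound holds for $\sum_{n\ge1}|\langle f,\Pi_o^ng\rangle_\pi|$ with complex $f$ and $g$. So the resolvent of $\Pi_o$ is uniformly bounded outside the closed unit disk, and the spectral radius of $\Pi_o$ is less than $1$. Since $\Pi-\Pi_o$ has finite rank, $q<1$. By (\ref{eqq}), statement (ii) holds. \qed

\section{Proof of Theorem \ref{thB}}\label{sc5}

Let $\mu$ be the law of $V$. The pair $(X_0,X_n)$ under $P_\mu$ has the same law as $(X_1,X_{n+1})$ under $P_0$. By Lemma \ref{lmupper}, (iii) implies the condition
\begin{equation}\label{eqkey}
\tau_n(\mu)<1/(n+1)\qquad\text{for some }n\in\N .
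\end{equation}
By Lemma \ref{lmlower}, so does (iv). Steps 1--3 show that (\ref{eqkey}) forces $\bar\rho(k)\to0$ exponentially fast. Lemma \ref{lminter} then gives (ii), as well as $\rho^*$-mixing of the stationary chain. Clearly (ii) implies (i) and (iv). Step 4 shows that (i) implies (iii), and Step 5 proves the rest of (B).

Fix $n$ as in (\ref{eqkey}). Take any $x\in\Nb^d$, any $L\in\N$, and a bounded function $g$ such that $g(X_L)$ has variance $1$ under $P_x$. Steps 1--3 take place under $P_x$, and no constant in them depends on $x$, $L$ or $g$. Put
\begin{gather*}
\cF_j:=\sigma(U_i,V_i,\,1\le i\le j),\qquad\cG_j:=\cF_{j-1}\vee\sigma(U_j),\\
g_j:=E(g(X_L)\mid\cF_j)=\Pi^{L-j}g(X_j),\qquad\tilde g_j:=E(g(X_L)\mid\cG_j).
\end{gather*}
The numbers $\delta_j:=E(g_j-g_{j-1})^2$, $1\le j\le L$, add up to $1$, and
\begin{equation}\label{eqdelta}
\delta_j=E(\tilde g_j-g_{j-1})^2+E(g_j-\tilde g_j)^2 .
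\end{equation}

\textbf{Step 1.} \textit{The contribution of the offspring.}
Consider the population $Z_l=Z_l^{e_i}$ descended from one individual. Since $Z_1$ is bounded, $P(Z_{l+1}\ne0\mid Z_1)\le Ca^l$. Apply (\ref{eqcond}) conditionally on $Z_1$, with $A=\{Z_{l+1}=0\}$. For any function $\phi$, provided that $Ca^l\le1/2$,
\[
|E(\phi(Z_{l+1})\mid Z_1)-\phi(0)|^2\le2Ca^l\Var(\phi(Z_{l+1})\mid Z_1).
\]
Taking expectations gives $\rho(\sigma(Z_1),\sigma(Z_{l+1}))^2\le2Ca^l$. This bound is trivial if $Ca^l>1/2$.

Given $\cF_{j-1}$, the families of the individuals present at time $j-1$ are independent of one another and of the population descended from $V_j,\dots,V_L$. By Lemma \ref{lmCF}, the squared conditional maximal correlation between $U_j$ and $X_L$ is at most $Ca^{L-j}$. Hence
\begin{equation}\label{eqoff}
E(\tilde g_j-g_{j-1})^2\le Ca^{L-j}.
\end{equation}

\textbf{Step 2.} \textit{The contribution of the innovation.}
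For $R\ge1$, let $\eta$ be the supremum in (\ref{eqtau}) at level $R$, and let $\varepsilon:=P(|V|>R)$. By (\ref{eqkey}) we can fix $R$ so large that $\varepsilon\le1/2$ and
\[
\eta':=\eta(1+2\varepsilon^{1/2})^2<1/(n+1).
\]
Fix $L_0\ge n$ such that $P(Z_l^v\ne0)\le1/2$ whenever $|v|\le R$ and $l\ge L_0$. Suppose $L-j\ge L_0$, and condition on $\cG_j$, with $U_j=u$. Define
\[
H(v):=\Pi^{L-j}g(u+v),\qquad\bar H:=EH(V),\qquad\phi(w):=E\,\Pi^{L-j-n}g(Z_n^u+w).
\]
Then $g_j-\tilde g_j=H(V_j)-\bar H$, and the branching property gives $H=\Pi^n\phi$. Conditionally, $X_{j+n}$ is an independent sum $Z_n^u+W_{n+1}$, and $\phi(W_{n+1})$ is the mean of $g_{j+n}$ given the second summand. So $\Var\phi(W_{n+1})\le\Delta_1^2$, where $\Delta_1^2:=\Var(g_{j+n}\mid\cG_j)$. Apply the definition of $\eta$ to $\phi-\bar H$. With norms taken in $L^2(\mu)$,
\[
\|(H-\bar H)1_{\{|v|>R\}}\|\le\eta^{1/2}\Delta_1 .
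\]

Next condition also on $V_j=v$, where $|v|\le R$. Let $A$ be the event that these new individuals have no descendants at time $L$. Its complement has probability at most $CRa^{L-j}$, and the mean of $g(X_L)$ given $A$ is $H(0)$. Use (\ref{eqcond}) and average over $v$:
\[
\|(H-H(0))1_{\{|v|\le R\}}\|\le\Delta_2,\qquad\text{where }\ \Delta_2^2:=2CRa^{L-j}\Var(g(X_L)\mid\cG_j).
\]
Since
\[
(1-\varepsilon)(\bar H-H(0))=E[H(V)-\bar H;|V|>R]+E[H(V)-H(0);|V|\le R],
\]
we have $|\bar H-H(0)|\le2(\varepsilon\eta)^{1/2}\Delta_1+2\Delta_2$. Adding the three bounds gives
\[
\|H-\bar H\|\le(\eta')^{1/2}\Delta_1+3\Delta_2 .
\]
Now remove the conditioning. As $E\Delta_1^2\le\delta_j+\dots+\delta_{j+n}$, Minkowski's inequality yields
\begin{equation}\label{eqinn}
\|g_j-\tilde g_j\|_2\le\bigl(\eta'(\delta_j+\dots+\delta_{j+n})\bigr)^{1/2}+C(Ra^{L-j})^{1/2}.
\end{equation}

\textbf{Step 3.} \textit{Exponential decay.}
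Recall that $(n+1)\eta'<1$. By (\ref{eqdelta}), (\ref{eqoff}) and (\ref{eqinn}), there are $\theta<1$ and $K_1<\infty$ such that
\[
\delta_j\le\theta\max\{\delta_j,\dots,\delta_{j+n}\}+K_1a^{L-j}\qquad\text{whenever }L-j\ge L_0 .
\]
Choose $\beta\in(a,1)$ with $\theta\beta^{-n}<1$, and let $\Lambda:=\max_j\delta_j\beta^{-(L-j)}$. If the maximum is attained at some $j$ with $L-j<L_0$, then $\Lambda\le\beta^{-L_0}$. Otherwise $\Lambda\le\theta\beta^{-n}\Lambda+K_1$. In both cases
\[
\Lambda\le K_2:=\max\{\beta^{-L_0},\,K_1/(1-\theta\beta^{-n})\}.
\]
For $1\le k<L$ it follows that
\[
\Var\bigl(E(g(X_L)\mid X_{L-k})\bigr)=\sum_{j\le L-k}\delta_j\le K_2\beta^k/(1-\beta).
\]
Since $x$, $L$ and $g$ were arbitrary, $\bar\rho(k)^2\le K_2\beta^k/(1-\beta)$.

\textbf{Step 4.} \textit{Proof that (i) implies (iii).}
Let $x$ be as in (i), and let $n\in\N$ now be arbitrary. Under $P_x$, the descendants of the initial population are bounded in number at times $1$ and $n+1$. So for large $|y|$,
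\begin{align*}
P(VM^n\in B(y,1))&\le P_x(X_1M^n\in B(y,5/4)),\\
P(W_{n+1}\in B(y,2))&\ge P_x(X_{n+1}\in B(y,7/4)).
\end{align*}
Apply Lemma \ref{lmlower} with the law of $X_1$ as the initial law. It gives $Q(VM^n,W_{n+1})\le C\rho_x(X,n)^2$, and the right side decays exponentially.

\textbf{Step 5.} \textit{The necessary condition in (B).}
Let $X$ be stationary, fix $n$, and choose $R$ with $P(|X_0|>R)\le1/6$. For large $|y|$, put $w:=P(W_{3n}\in B(y,2))$ and
\[
A:=\{|X_{-n}|\le R,\ X_nM^n\in B(y,5/4)\},\qquad A':=\{|X_0|\le R,\ X_{2n}\in B(y,3/2)\}.
\]
The index sets $\{-n,n\}$ and $\{0,2n\}$ are at distance $n$.

The event that $|X_{-n}|$, $|X_0|$ and $|U_n|$ are all at most $R$ has probability at least $1/2$, and it is independent of $V_n$. If it occurs and $V_nM^n\in B(y,1)$, then $A$ occurs. By the Markov property at time $n$ and Lemma \ref{lmbr}(D),
\[
P(A\cap A')\ge c\,P(VM^n\in B(y,1)).
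\]
On the other hand, at most $R$ individuals have a bounded number of descendants after $2n$ steps. Hence for large $|y|$,
\[
P(A)\le P(W_{2n}M^n\in B(y,3/2))\le Cw,\qquad P(A')\le P(W_{2n}\in B(y,7/4))\le2w .
\]
The bound $Cw$ comes from Lemma \ref{lmbr}(D). The bound $2w$ holds because $W_{3n}$ is the sum of $W_{2n}$ and an independent vector. Consequently
\[
c\,P(VM^n\in B(y,1))\le Cw^2+C\rho^*(X,n)\,w .
\]
As $|y|\to\infty$, $w\to0$. So $Q(VM^n,W_{3n})\le C\rho^*(X,n)$, which finishes the proof. \qed

\section{Proof of Theorem \ref{thC}}\label{sc6}

Realize $X$ as follows. At each time $k\in\Z$, $V_k$ individuals arrive. Each individual survives each later step with probability $a$, independently of everything else, and $X_k$ is the number alive at time $k$.

\textbf{Step 1.} \textit{Proof of (A).}
Here $n_0=1$. By Lemma \ref{lmupper} and Section \ref{sc4}, it suffices to show that $q_1=0$, since then $\tau_{1+m}(\pi)=0$ and $q=0$.

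Put $\Lambda:=\sum_{j\ge0}a^jV_{-j}$. By convexity, $E\exp(b(1-a)^2\Lambda^2)<\infty$. Let $\cA$ be the $\sigma$-field generated by the innovations and by the list of individuals alive at time $1$. Let $\Delta$ be the number of individuals alive at time $0$ but not at time $1$. Given $\cA$, an individual who arrived at time $-j$ and is not on the list was alive at time $0$ with probability $a^j(1-a)/(1-a^{j+1})\le a^j$. Thus $E(\Delta\mid\cA)\le\Lambda$.

Suppose $y>0$ is large, $aX_0\in B(y,1)$ and $X_1\in B(y,2)$. Then $\Delta\ge X_0-X_1\ge(1-a)y$. Since $X_1$ and $\Lambda$ are $\cA$-measurable, Lemma \ref{lmbr}(D) and the conditional Markov inequality give, for every $\delta>0$,
\[
c\,P(aX_0\in B(y,1))\le P(\Lambda>\delta y)+\frac{\delta}{1-a}\,P(X_1\in B(y,2)).
\]
So we need only check that $P(\Lambda>\delta y)=o(P(X_0\in B(y,2)))$ for each $\delta>0$.

If $V$ is bounded, then $P(\Lambda>\delta y)=0$ for large $y$. Otherwise take any $v\ge1$ with $P(V=v)>0$, and put $k:=\lfloor y/v\rfloor$. Consider the event that $V_0=\dots=V_{1-k}=v$, that all these individuals are alive at time $0$, and that at most $y^{1/2}$ older ones are. For large $y$ it shows that
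\[
P(X_0\in B(y,2))\ge\tfrac12P(V=v)^ka^{vk^2/2}.
\]
Since $v$ can be arbitrarily large, $y^{-2}\log P(X_0\in B(y,2))\to0$. But $P(\Lambda>\delta y)=O(\exp(-b(1-a)^2\delta^2y^2))$. This proves (A).

\textbf{Step 2.} \textit{Proof of (B).}
For integers $2\le v_1<v_2<\cdots$, let
\[
P(V=v_k)=w_k:=2^{-k}v_k^{-1}e^{-\psi(v_k)},
\]
and put the remaining mass at $0$. Then $EV$, $EX_0$ and $Ee^{\psi(V)}$ are finite. Since $\psi(v)=o(v^2)$, the $v_k$ can be chosen successively so large that
\begin{equation}\label{eqlac}
v_{k-1}=o(v_k),\qquad v_{k-1}\log(1/w_k)=o(v_k^2),\qquad\sum_{l>k}w_l\log v_l=o(w_k).
\end{equation}
Fix $n\in\N$. Write $v:=v_k$, $v':=v_{k-1}$, $w:=w_k$ and $y:=a^nv$, and let $k\to\infty$. The event $\{V_0=v\}$ shows that $P(a^nX_0\in B(y,1))\ge(1-o(1))w$. We claim that
\begin{equation}\label{eqden}
P(X_0\in B(y,2))\le(1+o(1))w .
\end{equation}
This gives $q_n\ge1$ for every $n$, and (B) then follows from Theorem \ref{thA}.

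Call an innovation \emph{active} if one of its individuals is alive at time $0$. The expected number of active innovations of size $v_l$ is at most $w_l\sum_j\min\{1,a^jv_l\}\le Cw_l\log v_l$. So the probability of an active innovation larger than $v$, or of two active innovations of size $v$, is $o(w)+O(w^2\log^2v)=o(w)$.

Let $X'$ be the contribution to $X_0$ of the innovations of size at most $v'$. Put $J:=\lfloor y/(4v')\rfloor$ and $I:=\lceil y/4\rceil$. If $X'\ge y/2$, then at least $I$ of the individuals counted in $X'$ arrived at time $-J$ or earlier. Given the innovations, the number of such individuals is a sum of independent indicators with mean at most $v'a^J/(1-a)$. Hence for large $k$,
\[
P(X'\ge y/2)\le\Bigl(\frac{e\,v'a^J}{(1-a)I}\Bigr)^{I}\le a^{IJ}.
\]
This is $o(w)$ by (\ref{eqlac}), because $IJ$ is of order $v^2/v'$.

Outside these events, $X_0\in B(y,2)$ requires that for some $j\ge0$ we have $V_{-j}=v$, $N_j\ne0$ and $N_j+X'\in B(y,2)$, where $N_j$ is the number of survivors of $V_{-j}$. Given $V_{-j}=v$, the variable $N_j$ is binomial $(v,a^j)$, and $X'$ is independent of it with mean at most $EX_0$. The index $j=n$ contributes at most $w$. For $j\ne n$ we have $|a^jv-y|\ge(1-a)y$, so either $X'$ or $|N_j-a^jv|$ must be at least $(1-a)y/3$. By the Markov and Chebyshev inequalities, these indices contribute
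\[
O\Bigl(w\sum_j\bigl(y^{-1}\min\{1,a^jv\}+y^{-2}a^jv\bigr)\Bigr)=o(w).
\]
This proves (\ref{eqden}).

\textbf{Step 3.} \textit{Proof of (C).}
Part (A) shows that $X$ is $\rho$-mixing. Write $v:=k!$ and $w:=P(V=v)$, and let $k\to\infty$. For every $\delta>0$,
\begin{equation}\label{eqgap}
P(V\ge\delta v,\ V\ne v)=o(w).
\end{equation}
Fix $n\in\N$, put $\varepsilon:=a^n(1-a)/4$, and define
\[
A:=\{X_{-n}\le\varepsilon v,\ |X_n-v|\le\varepsilon v\},\qquad
A':=\{X_0\le\varepsilon v,\ |X_{2n}-a^nv|\le\varepsilon v\}.
\]
Given $V_j=v$, the ratio $X_i/v$ converges in probability to $a^{i-j}$ if $i\ge j$, and to $0$ if $i<j$. Therefore
\begin{gather*}
P(A\cap A'\mid V_n=v)\to1,\qquad P(A\mid V_j=v)\to0\ \text{ for }-n<j<n,\\
P(A'\mid V_j=v)\to0\ \text{ for }0<j\le2n,\ j\ne n .
\end{gather*}
On $A$ we have $V_{1-n}+\dots+V_n\ge X_n-X_{-n}\ge\varepsilon v$. By (\ref{eqgap}), one of these $2n$ innovations then equals $v$, apart from an event of probability $o(w)$. The same reasoning applies to $V_1,\dots,V_{2n}$ on $A'$. Thus $P(A)$, $P(A')$ and $P(A\cap A')$ are all asymptotic to $w$, and the correlation of $1_A$ and $1_{A'}$ tends to $1$. The index sets $\{-n,n\}$ and $\{0,2n\}$ are at distance $n$, so $\rho^*(X,n)=1$. \qed

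\section{Proof of Theorem \ref{thD}}\label{sc7}

Here $d=p$, and the characteristic polynomial of $M$ is $z^p-a_1z^{p-1}-\dots-a_p$. In particular, $M$ is invertible.

\textbf{Step 1.} \textit{Proof of (A).}
By Lemma \ref{lmupper} and Section \ref{sc5}, it suffices to find $r\ge2$ and $n\ge n_0$ with $Q_r(Ve_1M^n,W_{n+1})=0$, since that implies (\ref{eqkey}). Put $H(t):=P(V>t)$. By (\ref{eqtail}), $H(Kt)\le H(t/2)^2$ for large $t$. Hence for large $t$ and all $j\in\N$,
\begin{equation}\label{eqiter}
H((2K)^jt)\le H(t)^{2^j}.
\end{equation}

Fix $n\ge\max\{p,n_0\}$. We need only consider those $y$ for which $ve_1M^n\in B(y,1)$ for some $v\in\Nb$. By the Cayley--Hamilton theorem and induction, $M^n$ is a nonnegative linear combination of $M^0,\dots,M^{p-1}$. So
\[
ve_1M^n=\sum_{j=0}^{p-1}t_j\,e_1M^j\qquad\text{with all }t_j\ge0 .
\]
All the vectors here are nonnegative. Thus $t_j\le C_2|y|$ for $|y|\ge1$, where $C_2$ depends only on $M$. For large $|y|$ and every $t\in[0,C_2|y|]$,
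\[
P\bigl(|V-t|\le(C_2|y|)^{1/2}\bigr)\ge H(KC_2|y|)^{1/2}.
\]
This follows from (\ref{eqtail}) for $t$ in its range. For the remaining bounded set of $t$, the left side tends to $1$ and the right side to $0$.

Recall that $W_{n+1}$ is a sum of independent copies of $Z_j^{Ve_1}$, $0\le j\le n$. Suppose that for each $j<p$ the innovation in the $j$th summand is within $(C_2|y|)^{1/2}$ of $t_j$. The summands with $j\ge p$ are negligible compared with $|y|^{1/2}$ as $|y|\to\infty$. By Lemma \ref{lmbr}(B) and Chebyshev's inequality, there is $r\ge2$ such that, for large $|y|$, $W_{n+1}\in B(y,r)$ with conditional probability at least $1/2$. Therefore
\[
P(W_{n+1}\in B(y,r))\ge\tfrac12H(KC_2|y|)^{p/2}.
\]
On the other hand, if $n$ was chosen large enough, Lemma \ref{lmbr}(A) and (\ref{eqiter}) give
\[
P(Ve_1M^n\in B(y,1))\le H(ca^{-n}|y|)\le H(KC_2|y|)^p
\]
for large $|y|$. The ratio of these two probabilities tends to $0$, and (A) follows.

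\textbf{Step 2.} \textit{A limit measure.}
For (B), suppose that $p\ge2$, that $X$ is stationary and $\rho$-mixing, and that $EV^\alpha=\infty$ for some $\alpha>0$. With $\bar F$ as in Section \ref{sc4}, the function $t^{\alpha+1}\bar F(t)$ is unbounded. Choose $t_k\in[0,k]$ at which it is at least half of its supremum over $[0,k]$. Then $t_k\to\infty$ and
\begin{equation}\label{eqpeak}
\bar F(\delta t_k)\le2\delta^{-\alpha-1}\bar F(t_k)\qquad\text{for }0<\delta\le1 .
\end{equation}
By Lemma \ref{lmlower} we can fix $n$ with $\tau_n(\pi)<1/8$. By (\ref{eqratio}) there is then $\lambda>1$ such that
\begin{equation}\label{eqhalf}
\bar F(\lambda t)\le\bar F(t)/2\qquad\text{for large }t .
\end{equation}
By (\ref{eqpeak}), a subsequence of the measures $P(X_0/t_k\in\cdot\,)/\bar F(t_k)$ converges vaguely on $\R^p\setminus\{0\}$ to a Radon measure $\nu$. By (\ref{eqhalf}), $\nu\{1\le|x|\le\lambda\}\ge1/2$. Below, $t$ tends to infinity along this subsequence. Write $\nu M^j$ for the image of $\nu$ under $x\mapsto xM^j$, and let $R_j$ be the open ray spanned by $e_1M^j$.

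\textbf{Step 3.} \textit{Two inequalities for $\nu$.}
Let $\phi\ge0$ be continuous with compact support in $\R^p\setminus\{0\}$, and put $f(x):=\phi(x/t)$. By Lemma \ref{lmbr}(B), $\Pi^nf(x)-\phi(xM^n/t)\to0$ uniformly over the $x$ with $xM^n/t\in\supp\phi$. These $x$ have norm of order $t$, and by (\ref{eqpeak}) they have total $\pi$-measure $O(\bar F(t))$. Applying (\ref{eqtau}) to $f$ gives $\int\phi^2\,d(\nu M^n)\le\tau_n(\pi)\int\phi^2\,d\nu$. Hence
\begin{equation}\label{eqnu1}
\nu M^n\le\nu/8 .
\end{equation}

Suppose in addition that $\supp\phi$ is at distance $\delta>0$ from $R_0$. Since $X_1=U_1+V_1e_1$ and $|U_1|\le2|X_0|$, the event $X_1/t\in\supp\phi$ forces $|X_0|\ge\delta t/2$. Fix $j\in\N$. By (\ref{eqhalf}), the event $|X_0|>\lambda^jt$ has probability at most $2^{-j}\bar F(t)$. The event $\delta t/2\le|X_0|\le\lambda^jt$ has probability $O(\bar F(t))$, and conditionally on it $(X_1-X_0M)/t\to0$ in probability. Consequently
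\[
E\phi(X_1/t)\le E\phi(X_0M/t)+\bigl(2^{-j}\|\phi\|_\infty+o(1)\bigr)\bar F(t).
\]
Divide by $\bar F(t)$, and let $t\to\infty$ and then $j\to\infty$. By stationarity,
\begin{equation}\label{eqnu2}
\nu\le\nu M\qquad\text{outside }R_0 .
\end{equation}

\textbf{Step 4.} \textit{Proof of (B).}
Since $M$ is invertible, (\ref{eqnu2}) gives $\nu M^j\le\nu M^{j+1}$ outside $R_j$. Together with (\ref{eqnu1}), this yields $\nu\le\nu/8$ outside $R_0\cup\dots\cup R_{n-1}$. So $\nu$ is carried by these $n$ rays. The nonzero measure $\nu M^n$ is then carried by $R_n\cup\dots\cup R_{2n-1}$. By (\ref{eqnu1}) it is also carried by $R_0\cup\dots\cup R_{n-1}$. Hence two rays with different indices coincide, and $e_1M^l$ is a multiple of $e_1$ for some $l\ge1$. The same then holds for every multiple of $l$. For $p\ge2$ this contradicts the primitivity of $M$. \qed

\medskip
Part (B) fails for $p=1$. Suppose that $P(V=k)$ is of exact order $k^{-1-\alpha}$, where $\alpha>0$. For large $y$ we have $P(W_{n+1}\in B(y,2))\ge\frac12P(V\in B(y,1))$. It follows that $Q(a^nV,W_{n+1})=O(a^{\alpha n})$, so Theorem \ref{thB} applies.

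\end{document}
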